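\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\lst}{\mathtt{list}}
\newcommand{\poly}{\mathrm{poly}}

\title{The White-Box Complexity of Private Repetition and Metaselection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private repetition turns an $\eps$-differentially private mechanism into a $c\eps$-private one that reaches the median score of the original except with probability $\gamma$. Talwar showed that this takes $\gamma^{-\Omega(1/c)}$ calls when the mechanism is an oracle. We remove the oracle restriction, and determine the exponent of the running time for algorithms that can read the code of the mechanism. Let $s$ be the exponent of Circuit-SAT, so that $s=1$ under the randomized Strong Exponential Time Hypothesis. For every constant $c>2$, the optimal exponent of $1/\gamma$ is $s/(c-2)$, assuming subexponential hardness of quadratic residuosity. Under the same assumption we find the exponent for metaselection, and for repetition with any fixed number of score values. For binary scores the exponent is $s/c$, with no assumption at all. Also unconditionally, a running time polynomial in the size of the mechanism and $\log(1/\gamma)$ is possible if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.
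\end{abstract}

\section{Introduction}

Confidence is usually cheap in randomized computation. If an algorithm reaches some quality score half of the time, then the best of $\log_2\frac1\gamma$ runs misses that score with probability at most $\gamma$. There is little reason to look inside the algorithm for a faster method.

Under differential privacy, confidence is expensive. Suppose that $\M$ is $\eps$-DP, and that we want a $c\eps$-DP algorithm that matches its median score with probability $1-\gamma$. Liu and Talwar~\cite{LT} achieve $c=3$ with $O(1/\gamma)$ runs. Later algorithms~\cite{PS,CLNSS} allow any $c>2$ and use about $\gamma^{-1/(c-2)}$ runs. Competing with the best of $K$ hyperparameter settings, which is called metaselection, costs a further factor of $K$. Talwar~\cite{Tal} proved that some polynomial overhead is necessary: an algorithm with oracle access to $\M$ must make $(8\gamma)^{-1/(40c)}/8$ calls, and $K$ times as many for metaselection.

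That theorem depends on the oracle. Its hard mechanism hides a special dataset on which it scores well. An algorithm that can read the code finds this dataset at once, runs the mechanism on it, and spends no privacy. Since someone tuning a private learner does have its code, one may hope for a compiler that boosts confidence much faster than any oracle algorithm.

In this work we show that such a compiler can gain exactly as much as an algorithm for circuit satisfiability can gain over exhaustive search. Let $s\in[0,1]$ be the infimum of all $s'$ such that satisfiability of a circuit $\varphi$ with $k$ inputs can be decided in randomized time $2^{s'k}\poly(|\varphi|)$. The randomized Exponential Time Hypothesis (ETH) implies $s>0$, and its strong form (SETH) implies $s=1$~\cite{IP}. For $c>2$ define
\begin{equation}\label{eq:kappa}
\kappa_1=\frac1c,\qquad \kappa_{i+1}=\frac{1+\kappa_i}{c-1},\qquad\text{that is,}\qquad
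\kappa_L=\frac1{c-2}\left(1-\frac{2}{c(c-1)^{L-1}}\right).
\end{equation}
This sequence increases to $\kappa_\infty=1/(c-2)$.

\begin{theorem*}[Informal version of Theorems~\ref{thm:lb} and~\ref{thm:ub}]
Fix $\eps>0$, $c>2$ and $L\in\{1,2,\dots,\infty\}$. Let $\A$ be given a dataset and the code of an $\eps$-DP mechanism $\M$ with scores in $\{0,\dots,L\}$. Suppose that it releases the result of some run of $\M$, on any data and any coins, and that:
\begin{description}
\item[Privacy:] The released value is $(c\eps,\gamma)$-DP.
\item[Utility:] Its score is at least the median score of $\M$ with probability $1-\gamma$.
\item[Runtime:] $\A$ takes expected time $\gamma^{-\theta}\poly(|\M|,\log\frac1\gamma)$.
\end{description}
Then $\theta\ge s\kappa_L$. This is unconditional for $L=1$, and holds for $L\ge2$ if quadratic residuosity is subexponentially hard. Conversely, every $\theta>s\kappa_L$ is achievable, unconditionally and with pure $c\eps$-DP.
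\end{theorem*}

\begin{table}[t]
\centering
\begin{tabular}{l|cc|c}
Scores & Oracle lower bound~\cite{Tal} & Upper bound~\cite{PS,CLNSS} & White-box optimum (this work)\\ \hline
$\{0,1\}$ & $1/(40c)$ & $1/(c-2)$ & $s/c$\\
$\{0,\dots,L\}$ & $1/(40c)$ & $1/(c-2)$ & $s\kappa_L$\\
unrestricted & $1/(40c)$ & $1/(c-2)$ & $s/(c-2)$
\end{tabular}
\caption{Exponents of $1/\gamma$ for private repetition. In the last column, the lower bounds in the second and third rows use Assumption~\ref{as:qr}. Under SETH, $s=1$.}\label{tab}
\end{table}

Table~\ref{tab} compares these bounds with earlier ones. Under SETH and the residuosity assumption, the algorithms of~\cite{LT,PS,CLNSS} have the optimal exponent for unrestricted scores, even among algorithms that read the code. They are not optimal when there are few score values. For example, at $c=3$ the exponents for $L=1,2,3$ are $\frac13,\frac23,\frac56$.

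Our lower bound also covers metaselection, where it gives time about $(K\gamma^{-\kappa_L})^s$. We match this for binary and for unrestricted scores. The upper bounds show that no polynomial white-box lower bound can avoid a hypothesis on satisfiability. Throughout, $\eps$ and $c$ are constants, and we do not track factors of $\gamma^{-o(1)}$.

\paragraph{Techniques:} We split a satisfying assignment into secret shares and store them in a dataset, from which the mechanism privately reconstructs the assignment. Once a few records are erased, the dataset can be generated without knowing the assignment. Group privacy forces a high-confidence algorithm to find the assignment anyway. This gives the exponent $1/c$.

To go further, we place intermediate scores between failure and success. An output with an intermediate score carries a tag that tries to name the erased records. A packing argument shows that a private algorithm can rarely release a correct tag. However, the mechanism is itself private, so it must also produce wrong tags, and an algorithm that controls the coins could aim for those. We prevent this by having the mechanism choose its tag under encryption, from a short list that contains the correct tag on any data and coins the algorithm can find.

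\paragraph{Other Related Work:} Private repetition goes back to Gupta et al.~\cite{GLMRT}, and Ghazi et al.~\cite{GKKKMZ} extend the tuning algorithms to ex-post privacy. Chaturvedi, Henzinger and Upadhyay~\cite{CHU} prove a sample lower bound with exponent $1/c$ for the related problem of generalized private testing, where the tester sees only samples of the mechanism on the true dataset. These works all treat the mechanism as a black box.

Authenticated records were used to prove hardness of private synthetic data in~\cite{DNRRV,UV}. Kamath, Kumar and Manurangsi~\cite{KKM} derive lower bounds for private optimization from hypotheses on satisfiability. Chu and Zhang~\cite{CZ} show that certain lower bounds for private linear programming would imply $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

Our lower bound borrows packing arguments~\cite{HT}, systematic sampling~\cite{Mad}, and the encrypted selection step of Kushilevitz and Ostrovsky~\cite{KO}, which uses the Goldwasser--Micali scheme~\cite{GM}. Our upper bound adds score-dependent thinning and a second stage to the negative binomial stopping rule of Papernot and Steinke~\cite{PS}. Random dropping of runs appears in~\cite{CLNSS,GKKKMZ}.

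\section{Preliminaries}

Logarithms are to base two. A dataset is a tuple of records, each a bit string of a fixed length. Two datasets are neighbors if they differ in one record.

\begin{definition}[\cite{DMNS}]
A randomized algorithm $\A$ is $(\eps,\delta)$-DP if $\Pr[\A(d)\in S]\le e^\eps\Pr[\A(d')\in S]+\delta$ for all neighbors $d,d'$ and all events $S$. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

Iterating the definition gives group privacy: if $d$ and $d'$ differ in at most $\Delta$ records, then
\begin{equation}\label{eq:group}
\Pr[\A(d)\in S]\le e^{\eps\Delta}\bigl(\Pr[\A(d')\in S]+\Delta\delta\bigr).
\end{equation}

A \emph{mechanism} is a Boolean circuit $\M(d,x;r)$. Its inputs are a dataset $d$, a hyperparameter $x\in\{0,1\}^{\log K}$ and uniform coins $r$. Its size $|\M|$ counts the input wires. Its output is a pair $y=(o,v)$, whose score $\val(y)=v$ is a nonnegative integer written in binary. We call $\M$ $\eps$-DP if $\M(\cdot,x)$ is $\eps$-DP for every $x$. The \emph{target} $m(d)$ is the largest $m$ such that $\Pr[\val(\M(d,x))\ge m]\ge\frac12$ for some $x$.

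\begin{definition}\label{def:booster}
An \emph{$(\eps,c,L,b)$-booster with exponent $\theta$} is a randomized algorithm $\A$ with input $(\M,d,\gamma)$, where $\gamma\le\frac12$ is a power of two and $K\le\gamma^{-b}$. It names a triple $(d',x',r')$ and releases $\M(d',x';r')$. Whenever $\M$ is $\eps$-DP and has scores at most $L$, the following hold.
\begin{description}
\item[Privacy:] The released value is $(c\eps,\gamma)$-DP as a function of $d$.
\item[Utility:] For every $d$, its score is at least $m(d)$ with probability at least $1-\gamma$.
\item[Runtime:] The expected time is at most $\gamma^{-\theta}\poly(|\M|,\log\frac1\gamma)$.
\end{description}
\end{definition}

Repetition is the case $b=0$, and metaselection is the case $b>0$. As in~\cite{Tal}, the released value has to come from a run of $\M$, since otherwise the booster could invent a score. The triple itself is not released, and can be computed in any way. The value $\delta=\gamma$ is larger than any permitted in the lower bounds of~\cite{Tal}.

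For even $\lambda$, let $N$ be a product of two distinct random $\lambda/2$-bit primes that are $3$ modulo $4$. A \emph{square} is $\xi^2$ for some $\xi\in\Z_N^*$. Each square has exactly four square roots modulo $N$, and its negative has none. A uniform square is an \emph{encryption} of the bit $0$, and the negative of a uniform square is an encryption of the bit $1$~\cite{GM}.

\begin{assumption}[Subexponential quadratic residuosity]\label{as:qr}
There is $\beta\in(0,1]$ such that, for all large even $\lambda$, no circuit of size $2^{\lambda^\beta}$ distinguishes $(N,\xi^2)$ from $(N,-\xi^2)$ with advantage more than $2^{-\lambda^\beta}$. Here $\xi$ is uniform in $\Z_N^*$.
\end{assumption}

The upper bound needs the following fact from Even et al.~\cite{EGLNV}. We include its short proof.

\begin{proposition}\label{prop:twise}
For $t$-wise independent events with probabilities $p_1,\dots,p_n$, the probability that none occurs is within $e^{1-t/6}+2^{-t}$ of $\prod_i(1-p_i)$.
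\end{proposition}
\begin{proof}
Suppose that $\sum_ip_i\le t/6$. By the Bonferroni inequalities, both quantities lie between the inclusion--exclusion sums truncated at orders $t-1$ and $t$. These sums differ by at most $(t/6)^t/t!\le2^{-t}$. Otherwise, apply this argument to a subfamily whose probabilities sum to a value in $(t/6-1,t/6]$. It shows that both quantities are at most $e^{1-t/6}+2^{-t}$.
\end{proof}

\section{Main Lower Bound}

\begin{theorem}\label{thm:lb}
Let $\eps>0$, $c>2$, $b\ge0$ and $L\in\{1,2,\dots,\infty\}$. If $L\ge2$, suppose that Assumption~\ref{as:qr} holds. Then every $(\eps,c,L,b)$-booster has exponent $\theta\ge s(b+\kappa_L)$.
\end{theorem}

A booster for $L=\infty$ works for every finite $L$, so we may take $L$ finite. A booster for $(\eps,c,b)$ is also one for $(\eps',c',b')$ if $\eps'\le\eps$, $c'\eps'\ge c\eps$ and $b'\le b$. As the bound is continuous in $c$ and $b$, we may assume that both are rational and that $\rho=e^{-\eps}$ is a dyadic rational.

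Let $\varphi$ be a circuit with $k$ inputs. We will use a booster $\A$ to find a satisfying assignment. We assume that $k$ is large and that $|\varphi|\le2^k$, since otherwise exhaustive search takes polynomial time.

Fix a constant $\eta<\kappa_1/4$ with $1/\eta$ a positive integer. Set $\lambda=2k^{\lceil2/\beta\rceil}$, taking $\beta=1$ if $L=1$. Let $J$ be the least power of two that is at least $\lambda^2$, and define $h$ by $J=2^{\eta h}$. For $0\le i<L$, let $a_i$ be the least integer with
\[
\rho^{a_i}\le2^{-\kappa_{i+1}h}.
\]
Set
\[
p_0=1,\qquad p_i=2^{\lfloor(\kappa_i+\kappa_{i+1}-\eta)h\rfloor}\quad(1\le i<L),\qquad \ell=\lfloor(\kappa_L-\eta)h\rfloor .
\]
Let $B$ be the least integer with $\ell B+\lfloor bhB\rfloor\ge k$, and put
\[
K=2^{\lfloor bhB\rfloor},\qquad \gamma=2^{-(1+4\eta)hB}.
\]
Then $K\le\gamma^{-b}$. The numbers $h,a_i,\ell$ are $\Theta(\log k)$, so $p_i$ and $2^\ell$ are polynomial in $k$. Moreover
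\begin{equation}\label{eq:hB}
hB=\frac{(1+o(1))\,k}{b+\kappa_L-\eta}.
\end{equation}
After adding unused inputs, we write the circuit as $\varphi(x,z_1,\dots,z_B)$ with $x\in\{0,1\}^{\log K}$ and $z_j\in\{0,1\}^\ell$.

\subsection{The mechanism}

\paragraph{Datasets:} For each \emph{layer} $0\le i<L$, \emph{block} $j\in[B]$ and \emph{symbol} $t\in[p_i]$, there is a group $G_{ijt}$ of $a_i$ record positions. The groups are disjoint. Each of their records holds a $\lambda$-bit \emph{password} and an $\ell$-bit \emph{share}. Shares are read only in layer $L-1$. There are also $g=O(1)$ \emph{selector} records, each naming an element of $[L]$.

\paragraph{Keys:} Choose a modulus $N$ as above. Choose an independent uniform square $Y_{ijt}$ as the \emph{lock} of each group, and another one, $Y_*$, as the \emph{master lock}. For $1\le i<L$ and $j\in[B]$, choose a uniform secret slot $\sigma_{ij}\in\{0,\dots,J-1\}$. For each slot $\sigma$, let $E_{ij}(\sigma)$ be an independent encryption of the bit $\mathbf 1[\sigma=\sigma_{ij}]$. The code of $\M$ contains $N$, the locks and these ciphertexts. It does not contain the slots $\sigma_{ij}$ or the factors of $N$. When $L=1$ the keys have no effect on $\M$.

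\paragraph{Weights:} A position in $G_{ijt}$ is \emph{missing} if its password is not a square root of $Y_{ijt}$. Let $u_{ij}$ be the set of missing positions in $\bigcup_tG_{ijt}$. For $1\le i<L$ and $t\in[p_i]$, define
\begin{equation}\label{eq:nu}
\nu_{ij}(t)=\rho^{\,a_{i-1}+|u_{ij}\triangle G_{ijt}|}+\frac1{p_i}\,\rho^{\,|u_{i-1,j}|+\max(0,\,|u_{ij}|-a_i)}.
\end{equation}
The first term favors the symbol whose group is missing. The second term is uniform, and is large when nothing is missing in the layer below.

For $z\in\{0,1\}^\ell$, let $D_j(z)$ be the least number of shares that must be changed so that each group $G_{L-1,j,t}$ holds a single share value and these $p_{L-1}$ values XOR to $z$. Dynamic programming over partial XORs computes $D_j$ in time $\poly(k)$. The symbols at level $L$ are the strings $z$, with weights
\[
\nu_{Lj}(z)=\rho^{D_j(z)}.
\]
For $1\le i\le L$, let $Z_{ij}$ be the sum of $\nu_{ij}$ over all symbols.

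\begin{lemma}\label{lem:weights}
The following hold for all datasets and arbitrary values of the locks.
\begin{enumerate}
\item[(a)] Changing a record in block $j$ changes each value of each $\nu_{ij}$ by a factor of at most $1/\rho$. It does not change the weights of other blocks.
\item[(b)] $Z_{ij}\le1+2/J$.
\item[(c)] Let $1\le i<L$. If $G_{ijt}\subseteq u_{ij}$, $|u_{i-1,j}|\ge a_{i-1}$ and $Z_{ij}>2^{2-\lambda}$, then $\nu_{ij}(t)\ge Z_{ij}/J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A record lies in only one layer and one block. So every exponent of $\rho$ in that block changes by at most one.

(b) First let $i<L$, and write $u=u_{ij}$. We have $|u\triangle G_{ijt}|=a_i+|u|-2|u\cap G_{ijt}|$, which is at least $a_i$ for all but at most one $t$. Hence the first terms of~\eqref{eq:nu} sum to at most
\[
\rho^{a_{i-1}}(1+p_i\rho^{a_i})\le2^{-\kappa_ih}+2^{-\eta h}\le2/J.
\]
The second terms sum to at most one.

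Now let $i=L$ and $a=a_{L-1}$. A \emph{choice} assigns a share value to each group of the block, and its cost is the number of records that disagree with it. Fix a choice that takes a most frequent value in each group. Any other choice pays at least $a/2$ in each group where it differs from this one. If its cost is below $a$, it therefore differs in exactly one group, and takes there the value of a record that disagrees with the fixed choice. In that case the fixed choice, which has minimum cost, disagrees with fewer than $a$ records. So there are fewer than $a$ such other choices, and
\[
Z_{Lj}\le1+a\rho^{a/2}+2^\ell\rho^a\le1+2/J.
\]
The last step uses $\kappa_L>4\eta$ and $a\le J$.

(c) Let $u=u_{ij}$ and $\tau=\rho^{a_{i-1}+|u|-a_i}$. The first term of~\eqref{eq:nu} equals $\tau$ at $t$, and is at most $\tau$ at every symbol. At most $|u|$ groups meet $u$. The other groups together contribute at most $p_i\rho^{2a_i}\tau\le\tau$, because $\kappa_i\le\kappa_{i+1}$. The second terms also sum to at most $\tau$. Thus $Z_{ij}\le(|u|+2)\tau$. We also have $2^{2-\lambda}<Z_{ij}\le(p_i+1)\rho^{|u|-a_i}$, which gives $|u|=O(\lambda)$. So $|u|+2\le J$, and $\nu_{ij}(t)\ge\tau\ge Z_{ij}/J$.
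\end{proof}

Fix constants $w\in(\frac12,\frac1{1+\rho})$ and $w'<1$ with $ww'>\frac12$. Choose a dyadic $\omega$ with $O(\log k)$ bits such that $\omega^B=w+o(1)$. For large $k$,
\begin{equation}\label{eq:omega}
\bigl(\omega(1+2/J)\bigr)^B\le\frac1{1+\rho}.
\end{equation}
In particular $\omega Z_{ij}\le1$. Fix also an $\eps$-DP circuit on the selector records that outputs $i\in[L]$ with probability at least $w'$ when all of them name $i$. For a large enough constant $g$, one obtains it by rounding the probabilities of an $(\eps/2)$-DP exponential mechanism~\cite{MT} to dyadic values.

The mechanism $\M(d,x)$ runs as follows. To \emph{abort} is to output $(\bot,0)$.
\begin{enumerate}
\item Draw a level $i\in[L]$ using the selector records.
\item Independently for each block $j$, start with the weights $\omega\nu_{ij}$ and do the following.
\begin{enumerate}
\item If $i<L$ and $Z_{ij}\le2^{2-\lambda}$, draw a uniform integer in $[0,2^\lambda)$. Abort unless it is one of the four square roots of $Y_*$ in $[0,N)$. If it is, multiply the weights by $2^{\lambda-2}$.
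\item Let $W\le1$ be the total weight. Partition $[0,W)$ into half-open intervals, one per symbol, with the weights as lengths. Draw a uniform $U\in[0,1)$, and abort if $U\ge W$. For $0\le\sigma<J$, let $\lst_j(\sigma)$ be the symbol whose interval contains $(U+\sigma W/J)\bmod W$.
\end{enumerate}
\item If $i=L$, let $z_j=\lst_j(0)$. Output $((x,z),L)$ if $\varphi(x,z)=1$, and abort otherwise.
\item If $i<L$, write symbols as strings of $\log p_i$ bits. For each block $j$ and each bit position, compute $\xi^2\prod_\sigma E_{ij}(\sigma)\bmod N$. The product is over the slots $\sigma$ for which that bit of $\lst_j(\sigma)$ is $1$, and $\xi\in\Z_N^*$ is fresh and uniform. Output all these numbers, with score $i$.
\end{enumerate}

All weights are dyadic with $\poly(k)$ bits. We draw $U$ from a dyadic grid that contains $W/J$ and all interval endpoints. We draw each $\xi$ by rejection sampling with $k$ tries and abort on failure. Such a failure is independent of the data and has total probability $o(1)$. So $\M$ is a circuit, and it can be built from the keys in time $\poly(|\varphi|)$.

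Step 4 outputs a fresh bitwise encryption of the \emph{tag} $(\lst_j(\sigma_{ij}))_{j\in[B]}$. At level $L$, the tag is $z$.

\begin{lemma}\label{lem:private}
Fix any keys generated as above. Given the level $i$, the probability that Step~2 finishes with tag $(t_1,\dots,t_B)$ is $\prod_j\omega\nu_{ij}(t_j)$. The mechanism $\M$ is $\eps$-DP.
\end{lemma}
\begin{proof}
A shift by $\sigma W/J$ permutes the grid points of $[0,W)$. So each fixed slot receives each symbol with probability equal to its weight. The scaling in Step~2(a) cancels the probability $2^{2-\lambda}$ of surviving that step. This proves the formula.

Fix the level. By Lemma~\ref{lem:weights}(a), the probability of each tag changes by a factor of at most $1/\rho$ between neighbors. Let $P$ and $P'$ be the probabilities of finishing Step~2 on two neighbors. Then $P'\ge\rho P$, and $P\le1/(1+\rho)$ by~\eqref{eq:omega}. Hence $1-P'\le1-\rho P\le(1-P)/\rho$. So the result of Step~2, a tag or an abort, is $\eps$-DP. The distribution of the output depends only on this result and on $x$, so the output at each fixed level is $\eps$-DP.

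If a selector record changes, $\M$ is a post-processing of the $\eps$-DP level. If any other record changes, $\M$ is a fixed mixture of $\eps$-DP mechanisms.
\end{proof}

\subsection{Correct tags are rarely released}

Suppose that $\varphi(x^*,z^*)=1$. We generate the keys and build a \emph{full} dataset. Each group receives a uniform square root of its lock, which is the password of all its records. In block $j$ of layer $L-1$, each group receives one share value for all its records, and these values are uniform subject to having XOR $z^*_j$. The other shares are zero.

Next we choose independent uniform symbols $t^*_{ij}\in[p_i]$ for all layers and blocks. We call the groups $G_{ijt^*_{ij}}$ \emph{planted}. To \emph{erase} a group is to set its passwords and shares to zero. The dataset $d^*$ is obtained by erasing all planted groups and making every selector record name $1$.

One share value is erased in each block of layer $L-1$, so the remaining ones are independent and uniform. Locks can be generated by squaring their passwords. Therefore $(\M,d^*)$ can be sampled in expected polynomial time \emph{without knowing $(x^*,z^*)$}. The probabilities below are over this sample and the coins of $\A(\M,d^*,\gamma)$.

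\begin{lemma}\label{lem:packing}
For each $0\le i<L$, the probability that the released value has score $i$ and, if $i\ge1$, decrypts to $(t^*_{ij})_{j\in[B]}$, is at most $J^{-2B}\poly(k)$.
\end{lemma}
\begin{proof}
Condition on the keys, the full dataset, and the planted symbols of all layers other than $i$. The symbols $t^*_{i1},\dots,t^*_{iB}$ remain independent and uniform. For $0\le j\le B$, define a dataset $d_j$ as follows. Layers other than $i$ are as in $d^*$. In layer $i$, only the planted groups of the first $j$ blocks are erased. All selector records name $i+1$.

Let $S_j$ be the set of outputs with score $i$ whose decrypted tag agrees with the planted symbols in the first $j$ blocks. For $i=0$ we require only the score. Decryption need not be efficient here, since privacy holds for all events. Let $f_j=\Pr[\A(\M,d_j,\gamma)\in S_j]$, averaged over the planted symbols of layer $i$.

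Consider $d_0$. If $i+1<L$, then $|u_{ij}|=0$ and $|u_{i+1,j}|=a_{i+1}$ in every block, so $Z_{i+1,j}\ge1$ by the second term of~\eqref{eq:nu}. If $i+1=L$, then $\nu_{Lj}(z_j^*)=1$ in every block. In both cases $\M(d_0,x^*)$ has score $i+1$ with probability at least $ww'-o(1)\ge\frac12$. So $m(d_0)>i$, and utility gives $f_0\le\gamma$.

The datasets $d_j$ and $d_{j-1}$ differ in $a_i$ records, and $d_{j-1}$ is independent of $t^*_{ij}$. Applying~\eqref{eq:group} and then averaging gives
\[
f_j\le\rho^{-ca_i}\Bigl(\frac{f_{j-1}}{p_i}+a_i\gamma\Bigr).
\]
By~\eqref{eq:kappa}, $c\kappa_1=1$ and $c\kappa_{i+1}-(\kappa_i+\kappa_{i+1})=1$ for $i\ge1$. Hence in every layer
\[
\rho^{-ca_i}/p_i=O\bigl(2^{(1+\eta)h}\bigr)\le2^{(1+2\eta)h}.
\]
Unrolling the recurrence, we get
\[
f_B\le2^{(1+2\eta)hB}(1+Bp_ia_i)\gamma=J^{-2B}(1+Bp_ia_i).
\]
Finally, $d_B$ and $d^*$ differ only in the $O(1)$ selector records. One more application of~\eqref{eq:group}, with $\gamma\le J^{-2B}$, completes the proof.
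\end{proof}

\subsection{Reading the code does not help to avoid correct tags}

From now on we stop $\A$ once it exceeds four times its bound on the expected time. By~\eqref{eq:hB}, it then runs for $2^{O(k)}$ steps. Let $F_i$ be the event that $\A$ finishes and names a run with score $i$. For $1\le i<L$, let $F_i^*\subseteq F_i$ be the event that in addition this run has $\lst_j(\sigma_{ij})=t^*_{ij}$ for all $j$.

\begin{lemma}\label{lem:blind}
Under Assumption~\ref{as:qr}, $\Pr[F_i]\le J^B\Pr[F_i^*]+o(1)$ for $1\le i<L$.
\end{lemma}
\begin{proof}
Given a challenge $(N,\zeta)$, we run the following experiment, in which each $\xi\in\Z_N^*$ is fresh and uniform. Choose the planted symbols, the secret slots and the surviving shares as before. Give each unplanted group a password $\xi$ and the lock $\xi^2$. Set the master lock and each planted lock to $\zeta\xi^2$. Set $E_{i'j}(\sigma_{i'j})=-\zeta\xi^2$ for all $i',j$, and set every other ciphertext to $\xi^2$. Now build $\M$ and $d^*$, run $\A$, and evaluate the run it names. No root of a planted lock or of the master lock is needed.

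If $\zeta$ is a square, this is exactly the original experiment.

Suppose that $\zeta$ is the negative of a square, and write $\Pr'$ for probabilities in this case. We use neither the privacy nor the utility of $\A$ here. The master lock has no root, so Step~2(a) aborts whenever it applies. Hence every run with score $i$ has $Z_{ij}>2^{2-\lambda}$ for all $j$. The planted locks have no roots either, so every planted group is missing \emph{in every dataset}. Lemma~\ref{lem:weights}(c) shows that the interval of $t^*_{ij}$ has length at least $W/J$. Such an interval contains one of any $J$ equally spaced points modulo $W$. So in every run with score $i$, whatever its data and coins, $t^*_{ij}$ occurs in $\lst_j$ for every $j$.

Moreover, all ciphertexts are now independent uniform squares. The secret slots are therefore independent of the planted symbols, of $(\M,d^*)$, and of the lists in the named run. It follows that
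\[
{\Pr}'[F_i^*]\ge J^{-B}\,{\Pr}'[F_i].
\]

The experiment knows the slots and the planted symbols, so it can test both events. With $\varphi$ hard-wired, and with units sampled to total error $2^{-k^2}$, it is a randomized circuit of size $2^{O(k)}\le2^{\lambda^\beta}$. By Assumption~\ref{as:qr}, $\Pr$ and $\Pr'$ differ by $O(2^{-k^2})$ on each of the two events. The claim follows because $J^B=2^{O(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Sample $(\M,d^*)$, run $\A$ with the time limit above, and accept if the released value contains a satisfying assignment. An unsatisfiable $\varphi$ is never accepted.

Let $\varphi$ be satisfiable. By Lemma~\ref{lem:private} and Markov's inequality, $\A$ finishes with probability at least $\frac34$. Lemma~\ref{lem:packing} gives $\Pr[F_0]=o(1)$. For $1\le i<L$, Lemmas~\ref{lem:packing} and~\ref{lem:blind} give $\Pr[F_i]\le J^{-B}\poly(k)+o(1)=o(1)$. There is no such $i$ when $L=1$, so Assumption~\ref{as:qr} is then unused. Thus the released value has score $L$ with probability at least $\frac34-o(1)$, and any such value contains a satisfying assignment.

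The expected time is $\gamma^{-\theta}\poly(|\varphi|)$. By~\eqref{eq:hB},
\[
s\le\frac{(1+4\eta)\,\theta}{b+\kappa_L-\eta}.
\]
Letting $\eta\to0$ proves the theorem.
\end{proof}

\section{Matching Upper Bounds}

We first give an oracle algorithm with exponent $\kappa_L$. For $L=\infty$ this exponent is known~\cite{PS,CLNSS}. We then show how a satisfiability algorithm speeds it up while keeping pure privacy.

\begin{theorem}\label{thm:oracle}
Let $c>2$, and let $\M$ be $\eps$-DP with scores at most $L$. Suppose that $K=1$ or $L\in\{1,\infty\}$. There is an oracle algorithm with the following properties.
\begin{description}
\item[Privacy:] It is $c\eps$-DP.
\item[Utility:] Its score is at least $m(d)$ with probability at least $1-\gamma$.
\item[Runtime:] It makes $O_c(K\gamma^{-\kappa_L})$ calls in expectation.
\end{description}
\end{theorem}
\begin{proof}
Set $\alpha=c-2$ and $\gamma'=\gamma/((c+1)2^c)$. Let $R_0=0$. For $1\le i\le\infty$, let $R_i$ be the least power of two that is at least $K\gamma'^{-\kappa_i}$, and put $R=R_L$. Define $R(y)=R_{\val(y)}$ if $L$ is finite, and $R(y)=R$ otherwise.

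A \emph{trial} runs $\M$ on $d$ with a uniform hyperparameter, and \emph{keeps} its output $y$ with probability $R(y)/R$. Let $\mathrm{NB}(a)$ be the negative binomial distribution, which gives mass
\begin{equation}\label{eq:nb}
\binom{n+a-1}{n}(1+R)^{-a}\Bigl(\frac R{1+R}\Bigr)^n
\end{equation}
to each integer $n\ge0$. It has mean $aR$ and satisfies $\mathbb E(1-z)^n=(1+Rz)^{-a}$. Order the outputs by score, breaking ties lexicographically. The algorithm has three stages.
\begin{enumerate}
\item Make $n_1\sim\mathrm{NB}(\alpha)$ trials. If any output is kept, release the largest kept output.
\item Otherwise make $n_2\sim\mathrm{NB}(2)$ new trials. If any output is kept, release the first kept output.
\item Otherwise release a run of $\M$ on a fixed dataset.
\end{enumerate}
The expected number of calls is at most $cR+1$.

Let $\mu(y)$ be $R$ times the probability that a trial keeps $y$. Write $\mu_{>y}=\sum_{y'>y}\mu(y')$ and $\bar\mu=\sum_y\mu(y)$. Stage~1 releases $y$ with probability
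\begin{equation}\label{eq:s1}
(1+\mu_{>y})^{-\alpha}-(1+\mu_{>y}+\mu(y))^{-\alpha}=\alpha\,\mu(y)\int_0^1\bigl(1+\mu_{>y}+z\mu(y)\bigr)^{-\alpha-1}dz .
\end{equation}
Stage~2 releases $y$ with probability
\begin{equation}\label{eq:s2}
\mu(y)\,(1+\bar\mu)^{-\alpha}\,\psi(\bar\mu),\qquad\text{where}\quad\psi(z)=\frac{1-(1+z)^{-2}}{z}=\frac{2+z}{(1+z)^2}.
\end{equation}
Stage~3 is reached with probability $(1+\bar\mu)^{-c}$.

Between neighbors, every nonnegative linear combination of $1$ and the values $\mu(y)$ changes by a factor of at most $e^\eps$. So does $\psi(\bar\mu)$, because $\psi(z)$ is decreasing and $z\psi(z)$ is increasing. Each of the three probabilities therefore changes by a factor of at most $e^{(\alpha+2)\eps}$. This proves privacy.

For utility, let $m=m(d)$. If $L=\infty$, the outputs with score at least $m$ have $\mu$-mass at least $R/(2K)$. Stage~1 keeps none of them with probability at most $(R/(2K))^{-\alpha}\le2^\alpha\gamma'\le\gamma$.

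Now let $L$ be finite. We may assume $m\ge1$. The outputs with score at least $m$ have $\mu$-mass at least $H=\gamma'^{-\kappa_m}/2$. So Stage~3 is reached with probability at most $H^{-c}\le2^c\gamma'$. By~\eqref{eq:s1}, \eqref{eq:s2} and $\psi(z)\le2/(1+z)$, the first two stages release a given $y$ of score below $m$ with probability at most $c\,\mu(y)H^{-(c-1)}$. If $m=1$, these outputs have $\mu$-mass zero. If $m\ge2$, then $K=1$ and their mass is at most $R_{m-1}\le2\gamma'^{-\kappa_{m-1}}$. Their total probability is then at most
\[
c\,2^c\,\gamma'^{\,(c-1)\kappa_m-\kappa_{m-1}}=c\,2^c\gamma'.
\]
The failure probability is thus at most $(c+1)2^c\gamma'=\gamma$.
\end{proof}

\begin{theorem}\label{thm:ub}
Let $\eps>0$ and $c>2$, and suppose that $b=0$ or $L\in\{1,\infty\}$. For every $\theta>s(b+\kappa_L)$, there is an $(\eps,c,L,b)$-booster with exponent $\theta$ whose released value is $c\eps$-DP.
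\end{theorem}
\begin{proof}
Take a rational $c_0\in(2,c)$ close to $c$. We simulate the algorithm of Theorem~\ref{thm:oracle} with parameters $c_0$ and $\gamma/2$. Let $q=|\M|+\log\frac1\gamma+C$ for a large constant $C$. We make three changes, each of which alters the probability of any single output by at most $2^{-q}/3$.

First, we sample the numbers of trials approximately. Since $\mathbb E(1+\frac1{2R})^n=2^a$ under $\mathrm{NB}(a)$, we can truncate both counts at $n_{\max}=O(Rq)$. The mass~\eqref{eq:nb} is at most
\[
O\Bigl(\frac1{n+1}\Bigl(\frac{n+1}{1+R}\Bigr)^ae^{-n/(1+R)}\Bigr)=O\Bigl(\frac1{n+1}\Bigr).
\]
Using the Gamma function, it can be evaluated in time polynomial in $\log n_{\max}$ and the number of digits required. We use rejection sampling, proposing $n+1$ by choosing a uniform bit length and then a uniform integer of that length. A proposal is accepted with probability $\Omega(1/\log n_{\max})$. So time $\poly(q,\log R)$ gives the required accuracy.

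Second, in each stage we take the coins of the $n$th trial from the value at $n$ of a random polynomial of degree less than $t$ over a large enough field of characteristic two. The two stages use independent polynomials. The trials within a stage are then $t$-wise independent. Given the counts, the output probabilities are determined by those of the following events: no output is kept; no output above $y$ is kept; no output at least $y$ is kept; and trial $n$ is the first to keep an output, which is $y$. Each has the form treated in Proposition~\ref{prop:twise}, with at most one event per trial. The error for a given $y$ is therefore $O(n_{\max}e^{-t/6})$, and $t=O(q+\log n_{\max})$ suffices.

Third, we do not execute all the trials. The map from $n$ to the result of trial $n$ is now a circuit with $\lceil\log n_{\max}\rceil$ inputs and size $\poly(|\M|,\log\frac1\gamma)$. Binary search finds a trial with the largest kept output, or the first trial that keeps an output, using polynomially many satisfiability tests on circuits with the same inputs. Majority votes make the total error of these tests small enough. The trial we find supplies the triple required by Definition~\ref{def:booster}.

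To restore pure privacy we use a standard mixing step (see, e.g.,~\cite{BV}). With probability $\gamma/4$, we ignore the data and release $\M(d',x';r')$ for a uniformly random triple. Every value in the range of $\M$ then has probability at least $\gamma2^{-|\M|-2}$. Add the same step to the exact algorithm, which remains $c_0\eps$-DP. The output probabilities of the simulation are within a factor of $1\pm2^{2-C}$ of the exact ones. So the simulation is $c\eps$-DP for large $C$. The range of $\M$ has at most $2^{|\M|}$ elements, so the failure probability is at most $\gamma/2+\gamma/4+2^{|\M|-q}\le\gamma$.

For any $s'>s$, the time is $R^{s'}\poly(|\M|,\log\frac1\gamma)$. Here $R=O(\gamma^{-b-\kappa_L})$, with $\kappa_L$ evaluated at $c_0$. Taking $s'$ close to $s$ and $c_0$ close to $c$ proves the theorem.
\end{proof}

The two reductions also settle when the cost of confidence can be polylogarithmic, as it is without privacy.

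\begin{corollary}
Let $\eps>0$, $c>2$ and $L\in\{1,2,\dots,\infty\}$. An $(\eps,c,L,0)$-booster with running time $\poly(|\M|,\log\frac1\gamma)$ exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{corollary}
\begin{proof}
Such a booster also works for $L=1$, and the reduction in Theorem~\ref{thm:lb} then decides satisfiability in randomized polynomial time. Conversely, the booster of Theorem~\ref{thm:ub} takes polynomial time apart from its satisfiability tests.
\end{proof}

\section{Conclusions}

Under a standard cryptographic assumption, private repetition with overhead $c$ has the same exponent as circuit satisfiability on $\frac1{c-2}\log\frac1\gamma$ inputs. If SETH also holds, access to the code does not improve on the exponent of random stopping. Letting $c$ decrease to $2$ shows that, under ETH and the same cryptographic assumption, no booster for unrestricted scores with $c\le2$ has a finite exponent.

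Some questions remain. For $L\ge2$ our lower bound uses Assumption~\ref{as:qr}, and it uses the fact that the booster names the run it releases. The proof for $L=1$ needs no assumption and only requires the released value to lie in the range of $\M$. We do not know whether that suffices in general. For metaselection with $2\le L<\infty$, we have not matched the lower bound. Finally, our hard mechanisms are artificial, and it would be useful to identify natural private learners whose code does allow faster boosting.

\end{document}
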